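# A SHORT CONVERGENCE PROOF FOR AN INTERIOR POINT METHOD IN ELLIPTIC CONTROL WITH MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prüfert, Tröltzsch, and Weiser showed that an inexact short-step primal interior point method, started near the central path, converges linearly in function space. Their theorem concerns linear-quadratic elliptic control problems in two or three dimensions with a fixed positive Lavrentiev parameter. A short, self-contained proof is given, with explicit constants and a slightly weaker step size restriction. One pointwise inequality yields both the convergence of the central path and the stability of the Newton equation. The pathfollowing step then reduces to two algebraic identities.

**Key words.** interior point method, central path, optimal control, mixed control-state constraints, Lavrentiev regularization

**AMS subject classifications.** 90C51, 49J20, 49M15

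## 1. Introduction

A convergence theory for interior point methods in optimal control should hold in function space, so that it does not deteriorate under mesh refinement. Weiser [14] gave such a theory for a primal-dual method in ODE control. For PDEs with control bounds, Weiser, Gänzler, and Schiela [15] and Schiela and Weiser [11] analyzed a method that eliminates the control pointwise. M. Ulbrich and S. Ulbrich [13] treated a primal-dual method. Pure state constraints were considered by Schiela [10] and recently, with proximal inner iterations, by Azmi and De Marchi [2].

The Lavrentiev regularization of Meyer, Rösch, and Tröltzsch [7] replaces a state constraint by a mixed constraint whose multiplier is a function. For the regularized problem, Prüfert, Tröltzsch, and Weiser [8, Theorem 5.2] showed linear convergence of the primal short-step method with inexact Newton corrections. The other papers above concern different iterations, and [8] contains the only proof of this theorem known to us.

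That proof has several stages. The central path is constructed from auxiliary problems with tightened constraints, differentiated by the implicit function theorem, and estimated by integrating its derivative. The local norms are compared by Gronwall's lemma. Finally, a Lipschitz condition is verified in order to apply the Newton–Mysovskii theorem of [4].

None of these tools is needed here. Our argument rests on Lemma 4.1, which converts a pointwise upper bound for the product $\xi\,H\xi$, where $H$ is the Hessian of the objective, into a pointwise bound for $\xi$. Such an upper bound is immediate both for the difference of two points on the path and for the solution of a Newton equation. The rest follows from the formula $1/a-1/b=(b-a)/(ab)$. The only PDE result we quote is the boundedness of the state.

The algorithm, the change of variables, the local norm, and the outline of the induction are taken from [8]. So is the idea of passing from $L^2$ to $L^\infty$ through the smoothing part of $H$. Other borrowed ideas are credited where they occur. Statement numbers of [8] refer to its authors' manuscript.

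Section 2 states the problem. Sections 3 and 4 treat existence and convergence of the central path. The main theorem is proved in Section 5, and Section 6 comments on the dependence on the Lavrentiev parameter. As in [8], the state equation is linear, the objective is quadratic, and simple bounds on the control are covered as well.

## 2. Problem setting

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded Lipschitz domain with boundary $\Gamma$. Given $y_c,y_d\in L^\infty(\Omega)$ and $\nu,\lambda>0$, the problem is

$$\min\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2 \tag{2.1}$$

subject to

$$Ay=u\ \text{ in }\Omega,\qquad \partial_ny+\alpha y=0\ \text{ on }\Gamma, \tag{2.2}$$

$$y+\lambda u\ge y_c\quad\text{a.e. in }\Omega. \tag{2.3}$$

Here $Ay=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+a_0y$, the matrix $(a_{ij})$ is bounded, measurable, symmetric, and uniformly elliptic, and $\partial_n$ is the co-normal derivative. The coefficients $a_0\in L^\infty(\Omega)$ and $\alpha\in L^\infty(\Gamma)$ are nonnegative and not both zero.

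**Notations.** The norm and inner product of $L^2=L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and the norm of $L^\infty=L^\infty(\Omega)$ is $\|\cdot\|_\infty$. Products, quotients, and inequalities of functions are understood pointwise almost everywhere. In particular, $\xi\,H\xi$ is a function, with integral $(H\xi,\xi)$. We write $v>y_c$ if $\operatorname{ess\,inf}(v-y_c)>0$.

## 3. Existence of the central path

We use the following standard result; see [1] or [12, Chapter 4].

**Theorem 3.1.** *For each $u\in L^2$, problem (2.2) has a unique weak solution $y=Su\in H^1(\Omega)$. It satisfies $\|Su\|_\infty\le c_S\|u\|$ with a constant $c_S$ independent of $u$.*

The bilinear form of (2.2) is symmetric and nonnegative, so $S$ is self-adjoint and positive semidefinite on $L^2$. Hence $D=(S+\lambda I)^{-1}$ exists, is self-adjoint, commutes with $S$, and satisfies

$$\|D\|\le1/\lambda,\qquad \lambda D=I-SD. \tag{3.1}$$

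In the variable $v=y+\lambda u$ we have $u=Dv$, and (2.1)–(2.3) amounts to minimizing

$$f(v)=\frac12\|SDv-y_d\|^2+\frac\nu2\|Dv\|^2$$

over $v\ge y_c$. The gradient of $f$ is

$$f'(v)=Hv-SDy_d,\qquad H=(SD)^2+\nu D^2.$$

For $\mu\ge0$ we consider

$$(\mathrm P_\mu)\qquad \min_{v\in L^2,\ v\ge y_c}\ f_\mu(v):=f(v)-\mu\int_\Omega\ln(v-y_c)\,dx .$$

The value $+\infty$ is allowed, and $f_0=f$, so that $(\mathrm P_0)$ is the control problem itself. Put

$$\gamma=\frac{\nu}{\lambda^2},\qquad K=H-\gamma I,\qquad c_K=c_S^2\Big(\frac1\nu+\frac4{\lambda^2}\Big).$$

**Lemma 3.2.** *The operator $H$ is bounded, self-adjoint, and coercive on $L^2$, and*

$$\|K\xi\|_\infty^2\le\gamma\,c_K\,(H\xi,\xi)\qquad\forall\,\xi\in L^2. \tag{3.2}$$

*Proof.* Boundedness and self-adjointness are clear. Let $u=D\xi$ and $y=Su$, so that $\xi=y+\lambda u$. Then

$$(H\xi,\xi)=\|y\|^2+\nu\|u\|^2\ge\nu\|S+\lambda I\|^{-2}\|\xi\|^2.$$

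By (3.1), $H\xi=SDy+\gamma\lambda(u-SDu)$. Subtracting $\gamma\xi=\gamma Su+\gamma\lambda u$ gives

$$K\xi=S(Dy-\gamma\lambda Du-\gamma u).$$

Thus $\|K\xi\|_\infty\le c_S(\lambda^{-1}\|y\|+2\gamma\|u\|)$, and the Cauchy–Schwarz inequality in $\mathbb R^2$ yields (3.2). ∎

We obtain the path and its endpoint at once from the contraction argument of Lions and Stampacchia [6], with the projection replaced by the smoothing function of Chen and Harker [3]. A pointwise solution of the barrier equation is also the basis of [15].

**Theorem 3.3.** *For every $\mu\ge0$, problem $(\mathrm P_\mu)$ has a unique solution $v_\mu$. The functions $s_\mu=v_\mu-y_c$ and $\eta_\mu=f'(v_\mu)$ belong to $L^\infty$ and satisfy*

$$s_\mu\ge0,\qquad\eta_\mu\ge0,\qquad s_\mu\eta_\mu=\mu. \tag{3.3}$$

*If $\mu>0$, then $v_\mu>y_c$.*

*Proof.* Let $q=f'(y_c)=\gamma y_c+Ky_c-SDy_d\in L^\infty$ and $t=1/\|H\|$. By Lemma 3.2, $\|I-tH\|<1$. The real function

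$$\rho(r)=\tfrac12\big(r+\sqrt{r^2+4t\mu}\,\big)$$

has Lipschitz constant $1$, so $s\mapsto\rho\big(s-t(Hs+q)\big)$ is a contraction on $L^2$. Let $s_\mu$ be its fixed point, $v_\mu=y_c+s_\mu$, and $\eta_\mu=Hs_\mu+q=f'(v_\mu)$. The relations $\rho(r)\ge0$, $\rho(r)-r\ge0$, and $\rho(r)(\rho(r)-r)=t\mu$, taken at $r=s_\mu-t\eta_\mu$, give (3.3).

We have $\eta_\mu=\gamma s_\mu+p$ with $p=Ks_\mu+q\in L^\infty$. The equation $\gamma s_\mu^2+ps_\mu=\mu$ shows that $s_\mu$ is bounded, and hence so is $\eta_\mu$. For $\mu>0$ it follows that $s_\mu\ge\mu/\|\eta_\mu\|_\infty$.

Finally, let $v=v_\mu+h\ge y_c$. For $\mu>0$, concavity gives $\mu\ln(s_\mu+h)\le\mu\ln s_\mu+\eta_\mu h$. For $\mu=0$, we have $\eta_0h=\eta_0(v-y_c)\ge0$. In both cases $f_\mu(v)\ge f_\mu(v_\mu)+\frac12(Hh,h)$, so $v_\mu$ is the unique minimizer. ∎

*Remark.* From now on we use only Lemma 3.2 and Theorem 3.3. Both also hold for the control constraint $u\ge y_c$, where $D=I$ and $H=S^2+\nu I$. In that case take $\gamma=\nu$, $K=S^2$, and $c_K=c_S^2/\nu$.

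## 4. Convergence of the central path

All remaining constants are expressed through

$$\kappa=1+\tfrac12c_K|\Omega|.$$

**Lemma 4.1.** *Let $\xi\in L^2$, let $\phi\ge0$ be measurable, and let $a\ge0$ be a number. Then*

$$2\,\xi\,H\xi+\phi\le a\ \text{ a.e.}\qquad\Longrightarrow\qquad\gamma\xi^2+\phi\le\kappa a\ \text{ a.e.}$$

*Proof.* Integrating the hypothesis gives $(H\xi,\xi)\le a|\Omega|/2$. By (3.2), $(K\xi)^2/\gamma\le(\kappa-1)a$. Therefore

$$2\,\xi\,H\xi=2\gamma\xi^2+2\,\xi\,K\xi\ge\gamma\xi^2-(K\xi)^2/\gamma\ge\gamma\xi^2-(\kappa-1)a.$$

Inserting this in the hypothesis proves the claim. ∎

For $\mu>0$, the local norm of [8] is

$$\|\xi\|_\mu=\|z_\mu\xi\|_\infty,\qquad z_\mu=\sqrt{\gamma+\mu/s_\mu^2}. \tag{4.1}$$

For fixed $\mu$ it is equivalent to $\|\cdot\|_\infty$, and $\sqrt\gamma\,\|\xi\|_\infty\le\|\xi\|_\mu$.

Square root estimates for the central path are known [8, 13]. We derive them from the usual monotonicity identity for complementarity problems, cf. [5], which we apply pointwise.

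**Theorem 4.2.** *For all $\mu,\tau\ge0$,*

$$\|v_\mu-v_\tau\|_\infty\le\sqrt{2\kappa/\gamma}\;\big|\sqrt\mu-\sqrt\tau\big|. \tag{4.2}$$

*Moreover, with $c_0=1+\kappa$,*

$$\|v_\mu-v_0\|_\mu\le c_0\sqrt\mu\qquad\forall\,\mu>0. \tag{4.3}$$

*Proof.* Let $\xi=s_\mu-s_\tau$. Since $H\xi=\eta_\mu-\eta_\tau$, (3.3) gives

$$\xi\,H\xi+s_\mu\eta_\tau+s_\tau\eta_\mu=\mu+\tau. \tag{4.4}$$

The two mixed terms are nonnegative with product $\mu\tau$, so their sum is at least $2\sqrt{\mu\tau}$. Hence $\xi\,H\xi\le(\sqrt\mu-\sqrt\tau)^2$, and Lemma 4.1 with $\phi=0$ gives (4.2).

For $\tau=0<\mu$, (4.4) implies $2\,\xi\,H\xi+2\mu s_0/s_\mu\le2\mu$. Lemma 4.1 yields $\gamma\xi^2\le2\kappa\mu$ and $0\le s_0/s_\mu\le\kappa$. Thus $|\xi/s_\mu|=|1-s_0/s_\mu|\le\kappa$, and

$$z_\mu^2\xi^2\le(2\kappa+\kappa^2)\mu\le(1+\kappa)^2\mu.\qquad ∎$$

## 5. Convergence of the short-step method

For $\mu>0$ and $v\in L^\infty$ with $v>y_c$, let

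$$F(v;\mu)=f'(v)-\frac{\mu}{v-y_c},\qquad\partial_vF(v;\mu)=H+\frac{\mu}{(v-y_c)^2}.$$

By (3.3), $F(v_\mu;\mu)=0$. The method of [8] takes one inexact Newton step for each value of $\mu$.

**Algorithm 5.1.** Given $0<\sigma<1$, $\delta\ge0$, $\mu^0>0$, and $v^0>y_c$, repeat for $k=0,1,\dots$:

1. Set $\mu^{k+1}=\sigma\mu^k$.
2. With $\Delta v^k=-\partial_vF(v^k;\mu^{k+1})^{-1}F(v^k;\mu^{k+1})$, find any $\Delta v_h^k$ such that $\|\Delta v_h^k-\Delta v^k\|_{\mu^{k+1}}\le\delta\|\Delta v^k\|_{\mu^{k+1}}$.
3. Set $v^{k+1}=v^k+\Delta v_h^k$.

As in [8], the admissible parameters depend on a constant $c_z\ge1$ such that, for all $\mu>0$ and $\zeta\in L^\infty$,

$$\|\partial_vF(v;\mu)^{-1}\zeta\|_\mu\le c_z\|\zeta/z_\mu\|_\infty\qquad\text{whenever }\|v-v_\mu\|_\mu<\sqrt\mu. \tag{5.1}$$

Lemma 5.3 below shows that such a constant exists.

**Theorem 5.2.** *Let $c_z\ge1$ and $c_0$ be any constants satisfying (5.1) and (4.3), for instance $c_z=8\kappa$ and $c_0=1+\kappa$. Assume*

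$$0<\vartheta\le\frac1{18c_z},\qquad 0\le\delta\le\frac14,\qquad0<1-\sigma\le\frac{\vartheta}{c_z}.$$

*Let $\mu^0>0$ and $\|v^0-v_{\mu^0}\|_{\mu^0}\le2\vartheta\sqrt{\mu^0}$. Then all iterates of Algorithm 5.1 are well defined, satisfy $v^k>y_c$, and obey*

$$\|v^k-v_{\mu^k}\|_{\mu^k}\le2\vartheta\sqrt{\mu^k},\qquad\|v^k-v_0\|_{\mu^k}\le(c_0+2\vartheta)\,\sigma^{k/2}\sqrt{\mu^0}. \tag{5.2}$$

*In particular, $v^k$ converges r-linearly in $L^\infty$ to the solution $v_0$ of $(\mathrm P_0)$.*

This contains [8, Theorem 5.2], whose step size condition $1-\sigma\le\vartheta/(3\vartheta(c_z+1/2)+c_z)$ implies ours. Two comments on the constants are in order.

First, [8] states the second bound of (5.2) in the local norm, but derives it only in $L^\infty$, with $c_0$ taken from an $L^\infty$ estimate of the path. For the bound as stated, (4.3) is exactly the condition required of $c_0$. To see that it is necessary, take $k=0$, $v^0=v_{\mu^0}$, and $\vartheta\downarrow0$.

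Second, the computation of $c_z$ in [8] treats $K$ as positive semidefinite. However, on an eigenfunction of $S$ with eigenvalue $\omega$, the operator $K$ acts by the factor $(\omega^2+\nu)/(\omega+\lambda)^2-\nu/\lambda^2$, which is negative for small $\omega>0$. The next proof needs no sign condition on $K$.

**Lemma 5.3.** *Let $\mu>0$ and $\|v-v_\mu\|_\mu<\sqrt\mu$. Then $v>y_c$, the operator $\partial_vF(v;\mu)$ is bijective on $L^\infty$, and (5.1) holds with $c_z=8\kappa$.*

*Proof.* Put $s=v-y_c$ and $w=\mu/s^2$. Since $z_\mu\ge\sqrt\mu/s_\mu$, we have $|s-s_\mu|\le\theta s_\mu$ for some $\theta<1$. Hence $v>y_c$, $w\in L^\infty$, and $z_\mu^2\le4(\gamma+w)$.

For $\zeta\in L^\infty$, coercivity gives a unique $\xi\in L^2$ with $(H+w)\xi=\zeta$. It is bounded, because $(\gamma+w)\xi=\zeta-K\xi$. Multiplying the equation by $2\xi$, we find

$$2\,\xi\,H\xi+w\xi^2\le2\xi\zeta\le2\|\xi\|_\mu\|\zeta/z_\mu\|_\infty .$$

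Lemma 4.1 with $\phi=w\xi^2$ now gives

$$\|\xi\|_\mu^2\le4\|(\gamma+w)\xi^2\|_\infty\le8\kappa\,\|\xi\|_\mu\|\zeta/z_\mu\|_\infty.\qquad ∎$$

*Proof of Theorem 5.2.* It is convenient to use the normalized norm

$$[\xi]_\mu=\|\xi\|_\mu/\sqrt\mu=\big\|(\gamma/\mu+s_\mu^{-2})^{1/2}\,\xi\big\|_\infty .$$

From $z_\mu\ge\sqrt\mu/s_\mu$ and (5.1) we have

$$|\xi|\le[\xi]_\mu\,s_\mu, \tag{5.3}$$

$$[\partial_vF(v;\mu)^{-1}\zeta]_\mu\le\frac{c_z}{\mu}\,\|s_\mu\zeta\|_\infty\qquad\text{if }[v-v_\mu]_\mu<1. \tag{5.4}$$

We argue by induction. Write $\tau=\mu^k$ and $\mu=\sigma\tau$, and assume $[v^k-v_\tau]_\tau\le2\vartheta$. We bound the displacement of the path, change the norm, and then estimate the Newton step. Note that $\vartheta\le\frac1{18}$ and $\sigma\ge\frac{17}{18}$.

(i) *Displacement of the path.* We claim that

$$[v_\tau-v_\mu]_\mu<\tfrac65\vartheta\le\tfrac1{15}. \tag{5.5}$$

Otherwise, since the path is continuous by (4.2), some $t\in(\mu,\tau]$ satisfies $[v_t-v_\mu]_\mu=\frac65\vartheta$. Then $s_t\ge\frac{14}{15}s_\mu$ by (5.3). The function $\hat v=y_c+\sqrt{s_ts_\mu}$ lies pointwise between $v_t$ and $v_\mu$, so $[\hat v-v_\mu]_\mu<1$. By (3.3),

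$$\partial_vF(\hat v;\mu)(v_t-v_\mu)=\frac t{s_t}-\frac\mu{s_\mu}+\frac{\mu(s_t-s_\mu)}{s_ts_\mu}=\frac{t-\mu}{s_t}.$$

Now (5.4) gives the contradiction

$$\frac65\vartheta\le\frac{15}{14}\,c_z\,\frac{1-\sigma}{\sigma}\le\frac{15}{14}\cdot\frac{18}{17}\,\vartheta<\frac65\vartheta .$$

(ii) *Change of norm.* By (5.3) and (5.5), $1/s_\mu\le\frac{16}{15}/s_\tau$. Also $1/\mu\le\frac{18}{17}/\tau\le(\frac{16}{15})^2/\tau$. Hence $[\,\cdot\,]_\mu\le\frac{16}{15}[\,\cdot\,]_\tau$, and the error $e=v^k-v_\mu$ satisfies

$$X:=[e]_\mu\le\frac{16}{15}\cdot2\vartheta+\frac65\vartheta=\frac{10}3\vartheta\le\frac5{27c_z}. \tag{5.6}$$

(iii) *Newton step.* Since $X<1$, Lemma 5.3 shows that $\Delta v^k$ is well defined. Put $s=v^k-y_c=s_\mu+e$. Then $s\ge(1-X)s_\mu$ and $|e|\le Xs_\mu$. Subtracting $F(v_\mu;\mu)=0$ gives $F(v^k;\mu)=He+\mu e/(ss_\mu)$, and therefore

$$\partial_vF(v^k;\mu)(e+\Delta v^k)=\frac{\mu e}{s^2}-\frac{\mu e}{ss_\mu}=-\frac{\mu}{s_\mu}\Big(\frac es\Big)^2 .$$

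(Exact quadratic remainders of this kind are familiar from linear programming, cf. [9].) By (5.4) and (5.6),

$$[e+\Delta v^k]_\mu\le\frac{c_zX^2}{(1-X)^2}\le\frac5{27}\Big(\frac{27}{22}\Big)^2X\le\frac7{25}X .$$

Consequently $[\Delta v^k]_\mu\le\frac{32}{25}X$, and the inexact step satisfies

$$[v^{k+1}-v_\mu]_\mu\le[e+\Delta v^k]_\mu+\delta[\Delta v^k]_\mu\le\Big(\frac7{25}+\frac8{25}\Big)X=\frac35X\le2\vartheta .$$

This closes the induction and proves the first bound in (5.2). As $2\vartheta<1$, it also gives $v^k>y_c$ for all $k$.

(iv) *Distance to the solution.* The second bound follows from the first, (4.3), and $\mu^k=\sigma^k\mu^0$. Convergence in $L^\infty$ follows from $\sqrt\gamma\,\|\cdot\|_\infty\le\|\cdot\|_{\mu^k}$. ∎

By Theorem 3.1 and (3.1), the operators $SD$ and $D$ are bounded on $L^\infty$. Hence the states $SDv^k$ and the controls $Dv^k$ converge in $L^\infty$ at the same rate.

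## 6. Dependence on $\lambda$

The proof of Theorem 5.2 used (5.1) only through its consequence (5.4), and this holds with a smaller constant. In the notation of Lemma 5.3, $s\le2s_\mu$ gives

$$2\,\xi\,H\xi+w\xi^2=2\xi\zeta-w\xi^2\le\zeta^2/w\le4\|s_\mu\zeta\|_\infty^2/\mu .$$

Lemma 4.1 yields $\|\xi\|_\mu^2\le16\kappa\|s_\mu\zeta\|_\infty^2/\mu$, which is (5.4) with $c_z=4\sqrt\kappa$. The conclusions of Theorem 5.2 therefore also hold for

$$\vartheta=\frac1{72\sqrt\kappa},\qquad\sigma=1-\frac1{288\,\kappa},\qquad\kappa=1+c_S^2|\Omega|\Big(\frac1{2\nu}+\frac2{\lambda^2}\Big).$$

These values do not depend on $y_c$, $y_d$, or $\mu^0$. Suppose $\delta\le1/4$ and $\|v^0-v_{\mu^0}\|_{\mu^0}\le2\vartheta\sqrt{\mu^0}$. Then $\lceil288\,\kappa\ln(1/\varepsilon)\rceil$ steps reduce $\mu$ by a given factor $\varepsilon\in(0,1)$. With the other data fixed, this number is $O(\lambda^{-2})$ as $\lambda\downarrow0$. The pure state constraint $\lambda=0$ is not covered.
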